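\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\n}[1]{\Vert #1\Vert}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Spatial decay of perturbations by orthogonal projection]{Spatial exponential decay of perturbations in linear-quadratic optimal control:\\ a proof by orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of G\"ottlich, Oppeneiger, Schaller and Worthmann on linear-quadratic control of evolution equations with uniformly bounded input, output and cost operators and a uniformly coercive control cost. Under domain-uniform stabilizability and detectability, an exponentially localized perturbation of the optimality system causes an exponentially localized error, uniformly in the domain and the horizon. As in the original proof, the exponential weight must commute with the control and observation terms, and with the generator and its adjoint up to uniformly small bounded operators. We view the solution as the intersection of two perpendicular affine spaces. Stabilizability gives a small point on one of them and detectability a small point on the other, so Pythagoras' theorem bounds the intersection. No energy identity, Riccati equation or Neumann series is needed. An example shows that the commutation condition on the control cost, which the original proof uses without stating it, cannot be dropped.
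\end{abstract}
\maketitle

\section{Introduction}

Optimal control problems are solved with inexact data and on finite grids, so it matters how far an error travels from the place where it is made. For propagation in time, this question belongs to turnpike theory, see~\cite{PZ,TZZ} and the survey~\cite{GZ}. In particular, stabilizability and detectability make the influence of a perturbation of the optimality system decay exponentially in time~\cite{BP,GSS}.

Decay in space has been established for optimization problems on graphs~\cite{SAZ}, for networked control systems~\cite{GS,ZM}, and for elliptic and parabolic equations~\cite{GSW}. G\"ottlich, Oppeneiger, Schaller and Worthmann~\cite{GOSW} treat strongly continuous semigroups. Their main result consists of the two theorems of~\cite[Section~3]{GOSW}. One bounds the solution operator of the optimality system uniformly in the domain and the horizon, assuming domain-uniform stabilizability and detectability. The other transfers this bound to exponentially weighted norms, assuming that the operators are compatible with the weight.

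Most of the work lies in the uniform bound. Its proof in~\cite[Appendix~A]{GOSW} follows Gr\"une, Schaller and Schiela~\cite{GSS} and is related to the energy method of Porretta and Zuazua~\cite{PZ}. State and adjoint state are estimated by control and output through tests against auxiliary trajectories. An energy identity estimates control and output by state and adjoint state, and a quadratic inequality closes the circle. The weight is then handled by a Neumann series and an inversion formula. For analytic semigroups, Breiten and Pfeiffer~\cite[Lemma~2.8]{BP} instead compare the optimal cost with that of a stabilizing feedback. They too have to close a circular estimate, and they bound the adjoint state by means of the algebraic Riccati equation. The approach of~\cite{TZZ} decouples the system with a Riccati and a Lyapunov equation.

In this work, we prove both theorems by an argument in which \emph{control and output are bounded directly by the data}. The state equation and the adjoint equation each confine the control-output pair to an affine space, and the directions of these spaces are orthogonal complements. Hence the spaces meet in exactly one point $w$, and
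\[
  \n{w}^2\le\n{a}^2+\n{b}^2
\]
for any point $a$ of the first and any point $b$ of the second. The two stabilizing feedbacks supply $a$ and $b$. This one observation replaces the energy identity and the circular estimate, and it also proves existence and uniqueness. The only estimate for evolution equations that remains is Young's convolution inequality for a stable semigroup. We obtain all the norms and all the decay rates $\mu$ that the theorems of~\cite{GOSW} assert, with explicit constants. We state one hypothesis on the control cost that is used tacitly in~\cite{GOSW} and without which the result is false.

The ingredients are classical. Locating a solution between two perpendicular affine spaces is the hypercircle idea of Prager and Synge~\cite{PS}, and the orthogonality of the graphs of an operator and its adjoint goes back to von Neumann. Comparison with a feedback trajectory and recovery of the state by output injection appear in~\cite[Lemmas~2.7 and~2.8]{BP}. Input-output duality is combined with energy estimates for open-loop stable systems in~\cite{Yang}. Scaling by an exponential weight is taken from~\cite{GOSW,GSS} and is in the spirit of~\cite{CT}. What is new, to our knowledge, is the hypercircle argument with one feedback trajectory for each equation as a route to the uniform bound.

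Section~\ref{sec:problem} introduces the control problem. Section~\ref{sec:main} contains the two theorems and their proofs, and Section~\ref{sec:counter} the example concerning the control cost. An elementary lemma on mild solutions is proved in Appendix~\ref{app}. The stabilizability criteria for transport and wave equations in~\cite[Sections~4--6]{GOSW} are a separate contribution, which we do not revisit.

\subsection{Nomenclature}
All Hilbert spaces are real, and $L(X,Y)$ denotes the bounded operators from $X$ to $Y$. For a function $f$ on $(0,T)$ with values in a Hilbert space, $\n{f}_p\in[0,\infty]$ is its $L^p$-norm in time. Following~\cite{GOSW}, we put
\[
  \n{f}_{2\land\infty}:=\max\{\n{f}_2,\n{f}_\infty\},\qquad
  \n{f}_{1\lor2}:=\min\{\n{f}_1,\n{f}_2\}.
\]
The second quantity is not a norm, and we never apply the triangle inequality to it. Products of spaces carry the Euclidean product norm.

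\section{Problem statement}\label{sec:problem}

We consider one control problem for each spatial domain and each horizon.

\begin{definition}\label{def:ocp}
Let $\Oo$ be a family of bounded open subsets of $\R^d$. For $\Omega\in\Oo$, let $A_\Omega$ generate a strongly continuous semigroup $\T_\Omega$ on $X_\Omega=L^2(\Omega)$. Let $U_\Omega,Y_\Omega$ be Hilbert spaces and let $B_\Omega\in L(U_\Omega,X_\Omega)$, $C_\Omega\in L(X_\Omega,Y_\Omega)$, $R_\Omega\in L(U_\Omega)$ satisfy
\begin{equation}\label{eq:uniform}
  \n{B_\Omega}\le C_B,\quad \n{C_\Omega}\le C_C,\quad \n{R_\Omega}\le C_R,\quad
  Q_\Omega:=R_\Omega^*R_\Omega\ge\alpha I
\end{equation}
with positive constants independent of $\Omega$. Dropping the index $\Omega$, the optimal control problem with horizon $T>0$ is
\begin{gather*}
  \min_{(x,u)}\ \frac12\int_0^T\n{C(x(t)-x^{\rm ref})}^2+\n{R(u(t)-u^{\rm ref})}^2\dd t\\
  \text{s.t.}\quad \dot x=Ax+Bu+f,\quad x(0)=x^0,
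\end{gather*}
where $f\in L^1(0,T;X)$, $x^0,x^{\rm ref}\in X$ and $u^{\rm ref}\in U$.
\end{definition}

Solutions are always mild solutions: $\dot x=Ax+f$ stands for
\begin{equation}\label{eq:mild}
  x(t)=\T(t)x(0)+\int_0^t\T(t-s)f(s)\dd s,\qquad t\in[0,T].
\end{equation}
Recall that a bounded perturbation of a generator is a generator, and that $A^*$ generates the adjoint semigroup $\T(t)^*$ \cite[Sections~3.1 and~1.10]{Pazy}. We need two standard properties of~\eqref{eq:mild}. By the substitution $t\mapsto T-t$, they also apply to backward equations.

\begin{lemma}\label{lem:mild}
Let $A$ generate a strongly continuous semigroup $\T$ on a Hilbert space $X$, and let $\dot x=Ax+f$ with $f\in L^1(0,T;X)$.
\begin{itemize}
\item[(i)] Let $\hat A$ be a generator on $X$ and let $V,Z\in L(X)$ satisfy $VD(A)\subset D(\hat A)$ and $VA=\hat AV+Z$ on $D(A)$. Then $\frac{\mathrm d}{\mathrm dt}(Vx)=\hat A(Vx)+Zx+Vf$.
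\item[(ii)] Let $\n{\T(t)}\le Me^{-kt}$ for $t\ge0$, where $k>0$, and put $\kappa:=M\max\{1,1/k\}$. If $f=f_1+f_2$ with $f_1,f_2\in L^1(0,T;X)$, then
\[
  \n{x}_{2\land\infty}\le\kappa\big(\n{x(0)}+\n{f_1}_{1\lor2}+\n{f_2}_{1\lor2}\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\noindent\textbf{Optimality conditions.}
The optimal control is $u=u^{\rm ref}+Q^{-1}B^*\lambda$, where the adjoint state solves $-\dot\lambda=A^*\lambda-C^*C(x-x^{\rm ref})$ with $\lambda(T)=0$, see~\cite{LY}. Suppose that the adjoint equation, its terminal value, the state equation and its initial value are perturbed by the components of
\[
  \varepsilon=(\varepsilon_1,\varepsilon_2,\varepsilon_3,\varepsilon_4)\in W^1,\qquad
  W^p:=\big(L^p(0,T;X)\times X\big)^2.
\]
The resulting error $\delta z=(\delta x,\delta\lambda)\in C([0,T];X)^2$ solves
\begin{equation}\label{eq:error}
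\begin{aligned}
  -\delta\dot\lambda&=A^*\delta\lambda-C^*C\,\delta x+\varepsilon_1,&\qquad \delta\lambda(T)&=\varepsilon_2,\\
  \delta\dot x&=A\,\delta x+BQ^{-1}B^*\delta\lambda+\varepsilon_3,&\delta x(0)&=\varepsilon_4,
\end{aligned}
\end{equation}
and the error in the control is $\delta u=Q^{-1}B^*\delta\lambda$. All results below are statements about the linear system~\eqref{eq:error}. If it is uniquely solvable, we write $\delta z=\M^{-1}\varepsilon$. Errors and perturbations are measured by
\begin{align*}
  \n{\delta z}_{2\land\infty}^2&:=\n{\delta x}_{2\land\infty}^2+\n{\delta\lambda}_{2\land\infty}^2,\\
  \n{\varepsilon}_{1\lor2}^2&:=\n{\varepsilon_1}_{1\lor2}^2+\n{\varepsilon_2}^2+\n{\varepsilon_3}_{1\lor2}^2+\n{\varepsilon_4}^2.
\end{align*}

\section{Exponential decay of the error in space}\label{sec:main}

We first show that a uniform bound on $\M^{-1}$ implies spatial decay, and then derive this bound from stabilizability and detectability. Fix $P\in\R^d$. For $\mu>0$, let $\rho_\mu$ denote multiplication by the function $\omega\mapsto e^{\mu\n{P-\omega}_1}$, where $\n{P-\omega}_1$ is the $\ell^1$-distance in $\R^d$. Since $\Omega$ is bounded, $\rho_\mu\in L(X_\Omega)$.

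\begin{definition}[Exponential localization]
A family $(g_\Omega^T)_{\Omega\in\Oo,T>0}$ is exponentially localized around $P$ in a given family of norms if $\sup_{\Omega,T}\n{\rho_\mu g_\Omega^T}<\infty$ for some $\mu>0$.
\end{definition}

The next two assumptions describe how the weight passes through~\eqref{eq:error}.

\begin{assumption}[Homogeneity]\label{ass:hom}
For all $\Omega\in\Oo$ and $\mu>0$, the multiplication $\rho_\mu$ is also defined on $U$, and
\begin{equation}\label{eq:hom}
  \rho_\mu B=B\rho_\mu,\qquad \rho_\mu C^*C=C^*C\rho_\mu,\qquad
  \rho_\mu Q^{-1}B^*=Q^{-1}B^*\rho_\mu.
\end{equation}
\end{assumption}

These are the identities that the proof in~\cite{GOSW} uses to scale the system and the control. The hypothesis printed there is $\rho_\mu B=B\rho_\mu$ and $\rho_\mu C=C\rho_\mu$. By taking adjoints, it yields~\eqref{eq:hom} whenever $U$ and $Y$ are $L^2$-spaces over subsets of $\Omega$ and $Q$ commutes with $\rho_\mu$, for instance if $R$ is a multiplication operator. Section~\ref{sec:counter} shows that some condition on $Q$ is necessary.

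\begin{assumption}[Scaling of the generator, as in~\cite{GOSW}]\label{ass:gen}
For all $\Omega\in\Oo$ and $\mu>0$ there are $S_{1,\Omega}^\mu,S_{2,\Omega}^\mu\in L(X)$ such that
\begin{itemize}
\item[(i)] $\rho_\mu D(A)\subset D(A)$ and $\rho_\mu A=(A+S_{1,\Omega}^\mu)\rho_\mu$ on $D(A)$;
\item[(ii)] $\rho_\mu D(A^*)\subset D(A^*)$ and $\rho_\mu A^*=(A^*+S_{2,\Omega}^\mu)\rho_\mu$ on $D(A^*)$;
\item[(iii)] for each $r_0>0$ and $i\in\{1,2\}$, we have $\n{S_{i,\Omega}^\mu}\to0$ as $\mu\to0$, uniformly on $\Oo_{>r_0}:=\{\Omega\in\Oo:|\Omega|>r_0\}$.
\end{itemize}
\end{assumption}

\begin{example}[Transport equation]
Let $A=-\partial_\omega$ on $\Omega=(0,L)$ with $D(A)=\{x\in H^1(\Omega):x(0)=0\}$. Then $A^*=\partial_\omega$ with boundary condition $\lambda(L)=0$. Multiplication by a Lipschitz function preserves both domains. By the product rule, Assumption~\ref{ass:gen} holds with $S_{1,\Omega}^\mu=-S_{2,\Omega}^\mu=\mu\operatorname{sgn}(\cdot-P)$.
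\end{example}

\begin{thm}[Spatial decay]\label{thm:decay}
In the setting of Definition~\ref{def:ocp}, let Assumptions~\ref{ass:hom} and~\ref{ass:gen}\,(i),\,(ii) hold. Suppose that there is $c>0$ such that, for all $\Omega\in\Oo$, $T>0$ and $\varepsilon\in W^1$, system~\eqref{eq:error} has a unique solution and
\begin{equation}\label{eq:bound}
  \n{\M^{-1}\varepsilon}_{2\land\infty}\le c\,\n{\varepsilon}_{1\lor2}.
\end{equation}
Let $\mu>0$ satisfy $\max\{\n{S_{1,\Omega}^\mu},\n{S_{2,\Omega}^\mu}\}\le\frac1{2c}$ for all $\Omega\in\Oo$. Then, for all $\Omega$, $T$ and $\varepsilon$,
\begin{equation}\label{eq:decay}
  \n{\rho_\mu\delta x}_{2\land\infty}+\n{\rho_\mu\delta\lambda}_{2\land\infty}+\n{\rho_\mu\delta u}_{2\land\infty}
  \le 2c\Big(\sqrt2+\frac{C_B}{\alpha}\Big)\n{\rho_\mu\varepsilon}_{1\lor2}.
\end{equation}
In particular, if $(\rho_\mu\varepsilon_\Omega^T)_{\Omega,T}$ is bounded in $W^1$ or in $W^2$, then the errors in state, adjoint state and control are exponentially localized around $P$ both in $\n{\cdot}_2$ and in $\n{\cdot}_\infty$.
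\end{thm}

\begin{proof}
Write $\rho=\rho_\mu$ and $S_i=S_{i,\Omega}^\mu$. Apply Lemma~\ref{lem:mild}(i) with $V=\rho$ to both equations in~\eqref{eq:error}, keeping the generators and taking $Z=S_2\rho$ and $Z=S_1\rho$, respectively. By~\eqref{eq:hom}, the pair $\rho\,\delta z$ solves the same system~\eqref{eq:error} with perturbation $\rho\varepsilon+s$, where $s:=(S_2\rho\,\delta\lambda,\,0,\,S_1\rho\,\delta x,\,0)$. Thus $\rho\,\delta z=\M^{-1}(\rho\varepsilon)+\M^{-1}s$, and~\eqref{eq:bound} gives
\[
  \n{\rho\,\delta z}_{2\land\infty}\le c\,\n{\rho\varepsilon}_{1\lor2}+c\,\n{s}_{W^2}
  \le c\,\n{\rho\varepsilon}_{1\lor2}+\tfrac12\n{\rho\,\delta z}_{2\land\infty}.
\]
The left-hand side is finite, because $\rho\,\delta z$ is continuous on $[0,T]$. Hence it is at most $2c\,\n{\rho\varepsilon}_{1\lor2}$. Since $\rho\,\delta u=Q^{-1}B^*\rho\,\delta\lambda$ and $\n{Q^{-1}B^*}\le C_B/\alpha$, we obtain~\eqref{eq:decay}. The last assertion follows from $\n{\cdot}_{1\lor2}\le\n{\cdot}_{W^p}$ for $p\in\{1,2\}$.
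\end{proof}

It remains to prove~\eqref{eq:bound}. The hypothesis is that of~\cite{GOSW}.

\begin{definition}[Domain-uniform stabilizability and detectability]\label{def:stab}
The family $(A_\Omega,B_\Omega,C_\Omega)_{\Omega\in\Oo}$ is domain-uniformly stabilizable and detectable if there are $M,k,C_K>0$ with the following property. For every $\Omega\in\Oo$ there are $K\in L(X,U)$ and $N\in L(X,Y)$ of norm at most $C_K$ such that the semigroups generated by $A+BK$ and by $A^*+C^*N$ have norm at most $Me^{-kt}$ for all $t\ge0$.
\end{definition}

\begin{thm}[Uniform bound]\label{thm:bound}
In the setting of Definition~\ref{def:ocp}, assume domain-uniform stabilizability and detectability. Then~\eqref{eq:error} has a unique solution for all $\Omega\in\Oo$, $T>0$ and $\varepsilon\in W^1$, and~\eqref{eq:bound} holds with $c=\sqrt2\,\kappa+2\kappa^2\beta^2$, where
\[
  \kappa:=M\max\{1,1/k\},\qquad
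  \beta:=\max\big\{C_R^2C_K^2+C_C^2,\ C_B^2/\alpha+C_K^2\big\}^{1/2}.
\]
\end{thm}

\begin{proof}
We normalize the control cost by setting $G:=BQ^{-1/2}$ and $F:=Q^{1/2}K$. Then $GG^*=BQ^{-1}B^*$, $GF=BK$, and
\begin{equation}\label{eq:beta}
  \n{F}^2+\n{C}^2\le\beta^2,\qquad \n{G}^2+\n{N}^2\le\beta^2.
\end{equation}
Put $e_x:=\n{\varepsilon_4}+\n{\varepsilon_3}_{1\lor2}$ and $e_\lambda:=\n{\varepsilon_2}+\n{\varepsilon_1}_{1\lor2}$, so that $e_x^2+e_\lambda^2\le2\n{\varepsilon}_{1\lor2}^2$.

\medskip\noindent
\textbf{Step 1: two perpendicular affine spaces.}
For $v\in\mathcal U:=L^2(0,T;U)$ and $y\in\mathcal Y:=L^2(0,T;Y)$, let $x[v]$ and $\lambda[y]$ solve the uncoupled equations
\[
  \dot x=Ax+Gv+\varepsilon_3,\quad x(0)=\varepsilon_4,\qquad\quad
  -\dot\lambda=A^*\lambda+C^*y+\varepsilon_1,\quad\lambda(T)=\varepsilon_2.
\]
The solutions of~\eqref{eq:error} are exactly the pairs $(x[v],\lambda[y])$ with $y=-Cx[v]$ and $v=G^*\lambda[y]$. These two conditions say that $w=(v,y)\in\mathcal U\times\mathcal Y$ lies in both of the sets
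\[
  \Gamma_x:=\{(v,-Cx[v]):v\in\mathcal U\},\qquad
  \Gamma_\lambda:=\{(G^*\lambda[y],y):y\in\mathcal Y\}.
\]
By~\eqref{eq:mild}, $Cx[v]=Cx[0]+Hv$ and $G^*\lambda[y]=G^*\lambda[0]+H^*y$, where
\[
  (Hv)(t)=\int_0^tC\,\T(t-s)Gv(s)\dd s,\qquad
  (H^*y)(s)=\int_s^TG^*\T(t-s)^*C^*y(t)\dd t.
\]
These operators are bounded because $T<\infty$, and adjoint to each other by Fubini's theorem. So $\Gamma_x$ is a translate of the closed subspace $\mathcal V:=\{(v,-Hv):v\in\mathcal U\}$, and $\Gamma_\lambda$ is a translate of $\{(H^*y,y):y\in\mathcal Y\}=\mathcal V^\perp$.

Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and take any $a\in\Gamma_x$ and $b\in\Gamma_\lambda$. The conditions $w-a\in\mathcal V$ and $w-b\in\mathcal V^\perp$ have the unique solution $w=(I-\Pi)a+\Pi b$. Hence~\eqref{eq:error} is uniquely solvable, and by Pythagoras' theorem
\begin{equation}\label{eq:pyth}
  \n{w}^2\le\n{a}^2+\n{b}^2.
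\end{equation}

\medskip\noindent
\textbf{Step 2: the feedbacks supply $a$ and $b$.}
Let $\xi$ and $\eta$ solve the stable equations
\[
  \dot\xi=(A+GF)\xi+\varepsilon_3,\quad\xi(0)=\varepsilon_4,\qquad\quad
  -\dot\eta=(A^*+C^*N)\eta+\varepsilon_1,\quad\eta(T)=\varepsilon_2.
\]
Lemma~\ref{lem:mild}(i) with $V=I$ gives $\xi=x[F\xi]$ and $\eta=\lambda[N\eta]$. We may therefore take $a=(F\xi,-C\xi)$ and $b=(G^*\eta,N\eta)$. Lemma~\ref{lem:mild}(ii) gives $\n{\xi}_2\le\kappa e_x$ and $\n{\eta}_2\le\kappa e_\lambda$. By~\eqref{eq:beta} and~\eqref{eq:pyth},
\begin{equation}\label{eq:w}
  \n{w}\le\kappa\beta\,(e_x^2+e_\lambda^2)^{1/2}\le\sqrt2\,\kappa\beta\,\n{\varepsilon}_{1\lor2}.
\end{equation}

\medskip\noindent
\textbf{Step 3: state and adjoint state.}
Since $w=(v,y)=(G^*\delta\lambda,-C\delta x)$, Lemma~\ref{lem:mild}(i) with $V=I$ turns~\eqref{eq:error} into
\begin{align*}
  \delta\dot x&=(A+N^*C)\,\delta x+\varepsilon_3+(Gv+N^*y),\\
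  -\delta\dot\lambda&=(A^*+F^*G^*)\,\delta\lambda+\varepsilon_1+(C^*y-F^*v).
\end{align*}
These generators are the adjoints of the two in Step~2, so their semigroups are also bounded by $Me^{-kt}$. By~\eqref{eq:beta}, the last bracket in each line has $L^2$-norm at most $\beta\n{w}$. Lemma~\ref{lem:mild}(ii) yields $\n{\delta x}_{2\land\infty}\le\kappa(e_x+\beta\n{w})$ and $\n{\delta\lambda}_{2\land\infty}\le\kappa(e_\lambda+\beta\n{w})$. With~\eqref{eq:w}, we conclude that
\[
  \n{\delta z}_{2\land\infty}\le\sqrt2\,\kappa\big(\n{\varepsilon}_{1\lor2}+\beta\n{w}\big)
  \le\big(\sqrt2\,\kappa+2\kappa^2\beta^2\big)\n{\varepsilon}_{1\lor2}.\qedhere
\]
\end{proof}

\begin{remark}
For an unstable system, $\n{H}$ may grow exponentially in $T$. This does no harm, because $H$ enters only through the projection $\Pi$. Note also that $\n{w}^2=\n{R\,\delta u}_2^2+\n{C\delta x}_2^2$. If $\varepsilon_1=0$ and $\varepsilon_2=0$, then $b=0$, and~\eqref{eq:pyth} is the familiar statement that the optimal control costs no more than a stabilizing feedback. The point $b$ does the same job for perturbations of the adjoint equation.
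\end{remark}

Combining the two theorems gives the main result of~\cite{GOSW}.

\begin{corollary}
In the setting of Definition~\ref{def:ocp}, let Assumptions~\ref{ass:hom} and~\ref{ass:gen} hold, and assume domain-uniform stabilizability and detectability. Let $(\varepsilon_\Omega^T)$ be exponentially localized around $P$ in $W^1$ or in $W^2$. Then, for every $r_0>0$, the errors $\delta x_\Omega^T$, $\delta\lambda_\Omega^T$ and $\delta u_\Omega^T$ with $\Omega\in\Oo_{>r_0}$ and $T>0$ are exponentially localized around $P$ in $\n{\cdot}_{2\land\infty}$. If the convergence in Assumption~\ref{ass:gen}\,(iii) is uniform on $\Oo$, the same holds on all of $\Oo$.
\end{corollary}
\begin{proof}
Take $c$ from Theorem~\ref{thm:bound}. The weight increases with $\mu$, so $(\rho_\mu\varepsilon_\Omega^T)$ is bounded for all sufficiently small $\mu$. By Assumption~\ref{ass:gen}(iii), all sufficiently small $\mu$ also satisfy the smallness condition of Theorem~\ref{thm:decay} on the family of domains in question.
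\end{proof}

\section{Failure of spatial decay for a nonlocal control cost}\label{sec:counter}

We show that the last identity in~\eqref{eq:hom} cannot simply be omitted.

\begin{example}[A cost that couples distant points]
Let $\Oo=\{(0,L):L>2\}$, $P=0$, $U=Y=X$, $A=0$ and $B=C=I$. Let $R$ act as $1$ on functions that are even about $L/2$ and as $\frac12$ on functions that are odd about $L/2$. Then~\eqref{eq:uniform} holds with $\alpha=\frac14$, both $B$ and $C$ commute with $\rho_\mu$, Assumption~\ref{ass:gen} holds with $S_{i,\Omega}^\mu=0$, and Definition~\ref{def:stab} is satisfied with $K=N=-I$.

Take $\varepsilon=(0,0,0,\chi_{(0,1)})$, so that $\n{\rho_\mu\varepsilon}_{W^1}\le e^\mu$. System~\eqref{eq:error} gives $\delta\ddot x=Q^{-1}\delta x$ and $\delta\dot x(T)=0$, where $Q^{-1}$ is $1$ on even and $4$ on odd functions. Hence
\[
  \delta x(T)=\frac{\chi_{(0,1)}+\chi_{(L-1,L)}}{2\cosh T}+\frac{\chi_{(0,1)}-\chi_{(L-1,L)}}{2\cosh 2T}.
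\]
On $(L-1,L)$ this is a positive constant independent of $L$. Therefore $\n{\rho_\mu\delta x(T)}\to\infty$ as $L\to\infty$, for every $\mu>0$ and $T>0$.
\end{example}

\section{Conclusion and outlook}
Under domain-uniform stabilizability and detectability, the uniform bound for the optimality system follows from one orthogonal projection and the convolution estimate for stable semigroups. If the operators are compatible with the exponential weight, spatial decay follows by applying this bound to the weighted error.

The projection step uses only that $H$ is bounded on each finite horizon and that the adjoint equation realizes $H^*$. It may therefore also be useful for boundary control and observation, which we have not treated.

\appendix
\section{Proof of Lemma~\ref{lem:mild}}\label{app}

\noindent\textbf{(i)} We use two facts from~\cite[Section~4.2]{Pazy}: a classical solution with integrable right-hand side is a mild solution, and the mild solution is classical if $x(0)\in D(A)$ and $f\in C^1([0,T];X)$. For such data, $Vx$ takes values in $D(\hat A)$ and satisfies
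\[
  \tfrac{\mathrm d}{\mathrm dt}(Vx)=VAx+Vf=\hat A(Vx)+Zx+Vf
\]
classically, hence in the mild sense. Such data are dense in $X\times L^1(0,T;X)$. By~\eqref{eq:mild}, convergence of the data in this space implies uniform convergence of the solutions on $[0,T]$. So the variation of constants formula for $Vx$ passes to the limit.

\medskip\noindent\textbf{(ii)} The function $g(t):=Me^{-kt}$ on $(0,\infty)$ has $L^1$-, $L^2$- and $L^\infty$-norms $M/k$, $M/\sqrt{2k}$ and $M$, all at most $\kappa$. By~\eqref{eq:mild},
\[
  \n{x(t)}\le g(t)\n{x(0)}+(g*h_1)(t)+(g*h_2)(t),\qquad h_i:=\n{f_i(\cdot)},
\]
where all functions are extended by zero. Young's inequality states that $\n{g*h}_q\le\n{g}_r\n{h}_p$ if $1+\frac1q=\frac1r+\frac1p$. For $p\in\{1,2\}$ and $q\in\{2,\infty\}$ we have $r\in\{1,2,\infty\}$. Hence $\n{g*h_i}_{2\land\infty}\le\kappa\n{f_i}_{1\lor2}$, and the claim follows. \qed

\end{document}
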